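# OPTIMAL CONVERGENCE RATES FOR INDEPENDENT COMPONENT ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent component alignment trains a multi-task model along an orthonormalized system of task gradients. Its convergence theorem needs the gradient matrix to stay well conditioned, which fails near any solution that trades one task against another. We keep the aligned direction, add $a/t$ to the length of step $t$, and prove convergence with no conditioning hypothesis. For generic non-convex tasks and large enough $a$, the last iterate converges at rate $O(1/t)$ and the weighted loss at rate $O(1/t^2)$. For strongly convex objectives, the $O(1/t^2)$ bound holds in finite time, uniformly over the number of tasks and their conditioning. A matching lower bound holds for every sequence of step lengths, and Armijo steps are quadratically slower. With one sample per step, a variance-reduced version attains the optimal statistical rate.

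## 1 INTRODUCTION

In multi-task learning (MTL), one set of parameters serves several losses, and a large task gradient can drown out the others. Independent component alignment, or Aligned-MTL (Senushkin et al., 2023), replaces the matrix of task gradients by the nearest matrix with orthonormal columns. It scales the result by the smallest singular value and combines the columns with user-specified weights. The aim is to balance training while still optimizing the weighted loss.

The main theorem of that work proves convergence when the condition number of the gradient matrix, called the dominance rate, stays bounded. However, the task gradients are linearly dependent at every stationary point of the weighted loss. Unless they all vanish there, the dominance rate diverges as the solution is approached. The aligned direction can then be almost orthogonal to the gradient of the weighted loss, so arguments based on the decrease of that loss give slow rates.

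Our analysis follows the whole vector of task losses. This vector keeps moving at a speed equal to the gradient norm, even when the weighted loss barely changes. Potentials built from it can certify progress during steps that increase the weighted loss.

We make three contributions. *(i)* We remove the conditioning and preference-consistency hypotheses by a vanishing change of step length, and prove a $1/t^2$ last-iterate loss rate for generic non-convex tasks, with a stochastic counterpart. *(ii)* For strongly convex objectives, we prove a finite-time $1/t^2$ bound that involves no small singular value. *(iii)* We prove a lower bound for all step lengths and every number of tasks. For strongly convex objectives of generic rank, it matches our asymptotic bound in all parameters, up to a universal factor.

## 2 RELATED WORK

The closest result is Theorem 1 of *Independent Component Alignment for Multi-Task Learning*. We follow the formulation in the anonymous manuscript of that title; the published version is Senushkin et al. (2023). Quinton & Rey (2024) show that the aligned direction can conflict with individual task gradients. Hu et al. (2026) unify the analysis of many aggregation rules. They obtain $O(t^{-1/2})$ rates to Pareto stationarity and, for convex tasks, $O(1/t)$ rates for a weighted loss whose weights depend on the run. Their arguments use a decrease at every step. CAGrad (Liu et al., 2021) reaches stationary points of a prescribed loss by staying within an acute angle of its gradient, a constraint that alignment does not satisfy uniformly.

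With one task, the aligned direction is the normalized gradient; see Takezawa & Gorbunov (2026) for last-iterate rates. Oscillation across a singular set combined with drift along it is familiar from subgradient methods (Bolte et al., 2020; Davis et al., 2021). We borrow this picture, but do not assume that the singular set is a manifold. Our scalar recursions are of the type studied by Chung (1954). Our stochastic estimator is STORM (Cutkosky & Orabona, 2019), which Fernando et al. (2024) applied to task gradients. Zhuo et al. (2026) give recent variance-reduced guarantees for Pareto stationarity. We know of no earlier matching upper and lower bounds of order $1/t^2$ for the aligned direction.

## 3 PROBLEM FORMULATION AND NOTATION

Let $F=(\mathcal L^1,\dots,\mathcal L^T)^\top$ collect differentiable losses on $\mathbb R^n$, where $n\ge T\ge2$. The preference vector $w$ has positive entries and is scaled so that $\|w\|=1$. The objective is $\mathcal L=w^\top F$. The gradient matrix is $G=(\nabla\mathcal L^1,\dots,\nabla\mathcal L^T)$, so $\nabla\mathcal L=Gw$. Unmarked norms are Euclidean or spectral. Throughout, the gradients are Lipschitz:

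$$\|G(\theta)-G(\theta')\|_F\le\Lambda\|\theta-\theta'\|.\tag{1}$$

The *aligned direction* is the unit vector $\hat Gw$, where

$$\hat G\in\arg\min_{Q^\top Q=I}\|G-Q\|_F.\tag{2}$$

If $G$ is rank deficient, any minimizer may be used, and $\sigma_{\min}(G)=0$. Versions based on a truncated SVD agree with this definition at full rank.

The original method moves a distance $\alpha\sigma_{\min}(G)$ along $-\hat Gw$. Its theorem refers to the initial dominance rate, but the proof uses $\sigma_{\max}\le C\sigma_{\min}$ at every iterate. At full rank this gives $\|G\|\le C\|\nabla\mathcal L\|$. The full-rank runs it covers are therefore those in which every task gradient tends to zero.

## 4 ALIGNMENT WITH A VANISHING OFFSET

We change only the length of the step, so the aligned system retains unit dominance.

**Definition 1** (Offset aligned descent). *Fix $a>0$, $0\le\alpha\le1/\Lambda$ and an integer $t_0\ge3$. From a starting point $\theta_{t_0}$, iterate*

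$$\theta_{t+1}=\theta_t-\eta_t\hat G(\theta_t)w,\qquad \eta_t=\alpha\sigma_{\min}(G(\theta_t))+\frac at.\tag{3}$$

To see why longer steps help, put $P=(G^\top G)^{1/2}$. To first order, a step of length $\eta$ lowers $\mathcal L$ by $\eta w^\top Pw$, which can be as small as $\eta\|\nabla\mathcal L\|^2/\|G\|$. It moves $F$ by $-\eta Pw$, whose norm is exactly $\eta\|\nabla\mathcal L\|$. Both have errors of order $\eta^2$. Following $F$ thus permits steps of order $\|\nabla\mathcal L\|$ instead of $\|\nabla\mathcal L\|^2$.

### 4.1 NON-CONVEX TASKS

**Definition 2** (Regular point). *A stationary point $\theta^*$ of $\mathcal L$ is regular if $A=\nabla^2\mathcal L(\theta^*)$ exists and is invertible, and $G(\theta^*)^\top A^{-1}G(\theta^*)$ has the same rank as $G(\theta^*)$.*

Every minimizer with positive definite Hessian is regular, whatever the task gradients are. Saddle points can also be regular. The proofs for Secs. 4 and 5 are in App. B.

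**Theorem 1.** *Assume that the task losses are bounded below. Every run of (3) satisfies $\nabla\mathcal L(\theta_t)\to0$. Moreover, each regular point $\theta^*$ has a threshold $a_*$, depending only on the problem and on $\theta^*$, with the following property. If $a\ge a_*$ and $\theta^*$ is a limit point of the run, then*

$$\|\theta_t-\theta^*\|=O(1/t),\qquad\|\nabla\mathcal L(\theta_t)\|=O(1/t),\qquad|\mathcal L(\theta_t)-\mathcal L(\theta^*)|=O(1/t^2).$$

The first assertion follows from a standard diminishing-step argument. The rates are the main content, and they apply to almost every problem in the following sense.

**Corollary 1.** *Assume that the losses are $C^2$ and that $\mathcal L^i(\theta)/\|\theta\|\to\infty$ as $\|\theta\|\to\infty$, as holds for nonnegative losses with weight decay. For Lebesgue-almost every $(b_1,\dots,b_T)$, the tasks $\mathcal L^i(\theta)+\langle b_i,\theta\rangle$ have the following property. For every starting point, all sufficiently large $a$ and all $t_0\ge a^2$, the run converges at the rates of Theorem 1.*

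App. C extends the analysis to stochastic gradients.

### 4.2 STRONGLY CONVEX OBJECTIVES

The constants in Theorem 1 can depend on the nonzero singular values of $G(\theta^*)$. This dependence can be removed when $\mathcal L$ is $\mu$-strongly convex. The individual tasks need not be convex or bounded below. Let $\theta^*$ be the minimizer, and put

$$\kappa=\Lambda/\mu,\qquad B=\|G(\theta^*)\|,\qquad \bar e_t=\frac1t\sum_{s=t}^{2t-1}\big(\mathcal L(\theta_s)-\mathcal L(\theta^*)\big).$$

Here $B$ measures task disagreement at the optimum. The quantity $\bar e_t$ bounds the excess loss of both the best and the averaged iterate in its window.

**Theorem 2.** *Assume that $\mathcal L$ is $\mu$-strongly convex, and run (3) with $\alpha=0$.*

*(a) Let $R>0$ satisfy $B\le\Lambda R$ and $\mathcal L(\theta_{t_0})-\mathcal L(\theta^*)\le\mu R^2/2$. Take $a=1300\kappa R$ and $t_0=\lceil1300^2\kappa^3\rceil$. Then, with a universal constant $C$,*

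$$\bar e_t\le C\kappa^5\Lambda R^2/t^2\qquad\text{for all }t\ge t_0.$$

*(b) If $G(\theta^*)$ has its largest possible rank $T-1$ and $a=8B/\mu$, then every run satisfies*

$$\limsup_{t\to\infty}t^2\bar e_t\le5632\,\kappa^2B^2/\mu.$$

## 5 A SYNTHETIC MULTI-TASK PROBLEM

One family of problems shows that these rates are optimal. Fix $T\ge2$, $w$, $B>0$ and $\Lambda\ge5\mu>0$, and put $\beta=\Lambda/3$. Write $\theta=(p,q,x_3,\dots,x_T)$ and $q_\pm=\max\{\pm q,0\}$. For an orthogonal matrix $W$ with first column $w$, define

$$\mathcal L=\frac\mu2p^2+\mu q^2+\frac\mu2\sum_{j\ge3}x_j^2,\qquad\varphi=Bq+\frac\beta2p^2+\beta q_+^2,\qquad F=W(\mathcal L,\varphi,Bx_3,\dots,Bx_T)^\top.\tag{4}$$

**Theorem 3.** *Problem (4) satisfies (1), its objective is $\mu$-strongly convex with minimizer $0$, and $G(0)$ has norm $B$ and rank $T-1$. Start at any point with $\varphi>0$ and $x_3=\dots=x_T=0$, and iterate $\theta_{t+1}=\theta_t-\eta_t\hat G(\theta_t)w$.*

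*(a) For every real sequence $(\eta_t)$,*

$$\liminf_{t\to\infty}t\|\theta_t\|\ge\frac{\kappa B}{24\mu},\qquad\liminf_{t\to\infty}t^2\bar e_t\ge\frac{\kappa^2B^2}{2304\,\mu}.$$

*(b) Suppose that $\eta_t\ge0$ and that, for a fixed $c_0>0$, every step satisfies the Armijo condition*

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-c_0\eta_t\langle\nabla\mathcal L(\theta_t),\hat G(\theta_t)w\rangle.$$

*Then $\limsup_t t\,\mathcal L(\theta_t)>0$.*

*(c) With the original steps $\eta_t=\alpha\sigma_{\min}(G(\theta_t))$, $0<\alpha\le1/\Lambda$, the iterates do not converge to the minimizer.*

*For suitable $w$ and $W$, every individual task in (4) is strongly convex.*

Part (a) allows negative steps, arbitrarily long steps, and steps chosen with full knowledge of the problem. With Theorem 2(b), it shows that for rank $T-1$ and $\kappa\ge5$, the optimal worst-case asymptotic rate along the aligned direction is

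$$\Theta\!\left(\frac{\kappa^2B^2}{\mu t^2}\right).$$

## 6 DISCUSSIONS AND CONCLUSIONS

When tasks disagree at the optimum, the step length determines whether and how fast alignment converges. The original rule can fail, Armijo rules cannot guarantee a loss rate better than $1/t$, and the offset $a/t$ attains the optimal $1/t^2$.

This optimality is among methods that follow the aligned direction. Plain gradient descent converges linearly on strongly convex objectives, so Theorem 3 also quantifies the cost of alignment. Our non-convex rates are asymptotic, and the threshold $a_*$ depends on the problem. We have not optimized numerical constants or determined the best power of $\kappa$ in Theorem 2(a). We do not treat the encoder–decoder approximation of the aligned gradient.

# APPENDIX

## A NOTATION

To cover noisy gradients, we allow (3) to use a matrix $M_t$ in place of $G(\theta_t)$. Theorems 1–3 have $M_t=G(\theta_t)$. We omit the time index when discussing one step $\theta^+=\theta-\eta d$.

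| Symbol | Meaning |
|---|---|
| $g$, $\delta$ | $\nabla\mathcal L(\theta)$ and $\lVert M-G(\theta)\rVert_F$ |
| $Q$, $P$ | a solution of (2) for $M$, and $(M^\top M)^{1/2}$ |
| $d$, $v$, $\rho$ | $Qw$, $Pw$ and $w^\top Pw$ |
| $\varepsilon_t$ | $\eta_t\delta_t+2a^2/t^2$ |
| $x$, $y$ | $\theta-\theta^*$ and $F(\theta)-F(\theta^*)$ |
| $G_*$, $P_*$, $P_*^\dagger$ | $G(\theta^*)$, $(G_*^\top G_*)^{1/2}$ and its pseudoinverse |

Except in App. B.3, we divide the losses by $\Lambda$ and multiply $\alpha$ by $\Lambda$. The iterates are unchanged, so we may assume $\Lambda=1$.

Solutions of (2) are polar factors: $M=QP$. Consequently,

$$M^\top d=v,\qquad Mw=Qv,\qquad\sigma_{\min}(M)\le\rho\le\|v\|=\|Mw\|,\qquad\|v\|^2\le\|M\|\rho.\tag{5}$$

We also use the inequality of Araki & Yamagami (1981), which extends to rectangular matrices by padding with zeros:

$$\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.\tag{6}$$

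## B PROOFS OF THEOREMS

**Synopsis.** Theorems 1 and 2 use potentials that depend on $\theta$ only through the loss vector $y$. Theorem 3 shows that one step can increase $1/\varphi$ by at most a constant.

### B.1 NON-CONVEX TASKS

**Lemma 1.** *A step of (3) satisfies $F(\theta^+)-F(\theta)=-\eta v+\xi$, where*

$$\|\xi\|\le\eta\delta+\tfrac12\eta^2\le\tfrac34\eta\rho+\varepsilon.$$

*In particular, $\mathcal L(\theta^+)\le\mathcal L(\theta)-\eta\rho/4+\varepsilon$.*

*Proof.* The first inequality follows from Taylor's formula, (1) and $M^\top d=v$. Put $b=\alpha\sigma_{\min}(M)\le\min\{\eta,\rho\}$. Then

$$\eta^2\le\tfrac32b^2+3a^2/t^2\le\tfrac32\eta\rho+3a^2/t^2,$$

which gives the second. Taking the inner product with $w$ gives the last claim. $\square$

**Lemma 2.** *Suppose that the tasks are bounded below and $\sum_t\varepsilon_t<\infty$. Then $g_t\to0$ and $\eta_t\to0$. If a regular point $\theta^*$ is a limit point, then $\theta_t\to\theta^*$.*

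*Proof.* By Lemma 1, $\mathcal L(\theta_t)$ is bounded above and $\sum\eta_t\rho_t<\infty$. Hence $\sum\eta_t^2<\infty$. Since the weights are positive, each task loss is bounded along the run. The inequality $\|\nabla\mathcal L^i\|^2\le2(\mathcal L^i-\inf\mathcal L^i)$ then gives $\|G(\theta_t)\|\le K$ for some $K$.

We have $\|g\|^2\le4K\rho+2K\delta$. This follows from (5) if $\delta\le K$, and from $\|g\|\le K$ otherwise. Thus $\sum\eta_t\|g_t\|^2<\infty$. Moreover,

$$\big|\|g_{t+1}\|^3-\|g_t\|^3\big|\le3\eta_t(\|g_t\|+\eta_t)^2$$

is summable, so $\|g_t\|$ converges. The limit is zero because $\sum\eta_t=\infty$.

On each sufficiently small closed annulus around a regular point, $\|g\|$ is bounded away from zero. Late iterates avoid the annulus and cannot jump across it. If the centre is a limit point, they eventually stay in the inner ball. $\square$

**Lemma 3.** *Let $\theta^*$ be regular and write $r=\|x\|$. There are constants $c,C>0$ and a function $\Psi$, depending only on the problem and on $\theta^*$, such that for all sufficiently small $r$ and $\eta$,*

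$$|\Psi(\theta)|\le Cr,\qquad\Psi(\theta^+)\le\Psi(\theta)-c\eta r+C\varepsilon.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $V=\operatorname{range}P_*$, and put $Q_*=G_*P_*^\dagger$. Regularity says that $Z=Q_*^\top A^{-1}Q_*$ is invertible on $V$. The operator $J=(P_*Z)^{-1}$ on $V$ is self-adjoint for the inner product defined by $P_*^\dagger$, because $P_*^\dagger J=P_*^\dagger Z^{-1}P_*^\dagger$. Denote the corresponding norm by $|\cdot|_V$.

Split $z\in V$ as $z_{\rm pos}+z_{\rm neg}$ along the positive and negative eigenspaces of $J$. We use the classical Lyapunov function for a hyperbolic equilibrium,

$$\psi(z)=|z_{\rm pos}|_V-|z_{\rm neg}|_V.$$

It is Lipschitz. For small $\eta$, the map $I-\eta J$ contracts the first component and expands the second, so for some $c_1>0$,

$$\psi(z-\eta Jz)\le\psi(z)-c_1\eta\|z\|.\tag{7}$$

Take $z=\Pi y=P_*Q_*^\top x+O(r^2)$. By Lemma 1, its next value is $z^+=z-\eta\Pi v+\Pi\xi$. Call the step *slow* if $\rho+\delta<\lambda r$, where $\lambda\in(0,1]$ is fixed below.

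*Slow steps.* Here $\|v\|\le2r$ and $\|M-G_*\|_F\le2r$, so $\|P-P_*\|\le3r$ by (6). Therefore

$$\|(I-\Pi)v\|^2\le\|(I-\Pi)P(I-\Pi)\|\,\rho\le3\lambda r^2,$$

$$Q\Pi-Q_*=\big(Q(P_*-P)+M-G_*\big)P_*^\dagger=O(r).$$

Also $\|g-Qv\|\le\lambda r$ and $x=A^{-1}g+o(r)$. In a neighbourhood whose size depends on $\lambda$, these estimates give

$$x=A^{-1}Q_*\Pi v+O(\sqrt\lambda\,r),\qquad z=P_*Z\Pi v+O(\sqrt\lambda\,r),$$

with implied constants independent of $\lambda$. For small $\lambda$, the first relation bounds $\|\Pi v\|$ below by a fixed multiple of $r$. (If $V=\{0\}$, it shows that no step is slow.) The second relation then gives

$$\|z\|\ge c_2r,\qquad\Pi v=Jz+O(\sqrt\lambda\,r),\tag{8}$$

with $c_2>0$ independent of $\lambda$. By (7) and (8), we can fix $\lambda$ so small that $\psi(z^+)\le\psi(z)-c\eta r+O(\|\xi\|)$, where $c=c_1c_2/2$.

*Other steps.* Now $r\le(\rho+\delta)/\lambda$ and $\|v\|\le r+\delta$. Since $\psi$ is Lipschitz,

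$$\psi(z^+)\le\psi(z)-c\eta r+O\big(\eta(\rho+\delta)+\|\xi\|\big).$$

In both cases, Lemma 1 gives $\psi(z^+)\le\psi(z)-c\eta r+C'(\eta\rho+\varepsilon)$ for a constant $C'$. Set $\Psi=\psi(\Pi y)+4C'w^\top y$. The last claim of Lemma 1 cancels the term $C'\eta\rho$. $\square$

**Proof of Theorem 1.** Here $\varepsilon_t=2a^2/t^2$, so Lemma 2 gives the first assertion and $\theta_t\to\theta^*$.

*Step 1: a tail bound.* Put $U_t=\sum_{s\ge t}\eta_sr_s$ and $E_t=\sum_{s\ge t}\varepsilon_s$. Since $\Psi(\theta_s)\to0$, summing Lemma 3 gives $U_t\le C_0(r_t+E_t)$ for large $t$, where $C_0=C/c$. Define $a_*=2C_0$. For $a\ge a_*$,

$$U_{t+1}\le U_t-\frac at r_t\le\Big(1-\frac2t\Big)U_t+\frac atE_t.$$

Multiplying by $t(t-1)$ and telescoping gives

$$(t-1)(t-2)U_t\le X+a\sum_{s<t}sE_s,\tag{9}$$

where $X$ is finite and depends on the run. This derivation used only the hypotheses of Lemma 2 and $a\ge a_*$. In the present case $E_t=O(1/t)$, so $U_t=O(1/t)$.

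*Step 2: slow steps.* With exact gradients, $\rho\le\|v\|=\|g\|\le r$. Since $z_t\to0$, summing its increments gives $\|z_t\|\le2U_t+E_t=O(1/t)$. By (8), $r_t=O(1/t)$ along slow steps.

*Step 3: all steps.* Call a time $s$ *far* if $r_s>K/s$. Choose $K\ge16a/\lambda$ large enough that late far steps are not slow. Enlarging $K$, we may also assume that $[t/2,t]$ and $[t,2t]$ each contain a time that is not far, for all large $t$. Indeed, an interval of either kind containing only far times contributes at least $aK/(4t)$ to $U_{\lceil t/2\rceil}=O(1/t)$.

At a late far time, $\rho_s\ge\lambda r_s$, $\varepsilon_s\le\lambda\eta_sr_s/8$ and $\eta_s\le2r_s$. Hence

$$\mathcal L(\theta_{s+1})\le\mathcal L(\theta_s)-\tfrac\lambda8\eta_sr_s,\qquad r_{s+1}^2\le r_s^2+4\eta_sr_s.$$

Let $t$ be a late far time, and let $t'<t<t''$ be the nearest times that are not far. Summing these inequalities and using $|\mathcal L-\mathcal L(\theta^*)|\le r^2/2$ gives

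$$r_t^2\le r_{t'+1}^2+\frac{32}\lambda\big(\mathcal L(\theta_{t'+1})-\mathcal L(\theta_{t''})\big)\le r_{t'+1}^2+\frac{16}\lambda\big(r_{t'+1}^2+r_{t''}^2\big).$$

Both $r_{t'+1}\le2r_{t'}+a/t'$ and $r_{t''}$ are $O(1/t)$. Thus $r_t=O(1/t)$ at all times. Smoothness gives the other two rates. $\square$

**Proof of Corollary 1.** Let $b=(b_1,\dots,b_T)$ and complete $w$ to an orthogonal matrix $(w,W')$. Use $(bw,bW')$ as coordinates for $b$. By Sard's theorem for the $C^1$ map $\nabla\mathcal L:\mathbb R^n\to\mathbb R^n$, for almost every $bw$ all stationary points of the perturbed objective have invertible Hessians. They are then isolated, hence countable.

Fix such a value of $bw$ and a stationary point $\theta^*$ with Hessian $A$. Put $H=G(\theta^*)W'+bW'$. The point is regular whenever $\det(H^\top A^{-1}H)\ne0$. This polynomial in $bW'$ is not identically zero, since the columns of $H$ can be orthonormal eigenvectors of $A$. By Fubini's theorem, all stationary points are regular for almost every $b$.

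If $t_0\ge a^2$, then $\sum\varepsilon_t\le4$. The run therefore stays in a compact sublevel set independent of $a$. That set contains finitely many stationary points, and one of them is a limit point. Take $a$ above all their thresholds. $\square$

### B.2 STRONGLY CONVEX OBJECTIVES

Put $e=\mathcal L(\theta)-\mathcal L(\theta^*)$, $\ell=\sqrt{2\kappa e}$, $\bar\ell=\ell+\sqrt\kappa\,\eta$ and $D=y-G_*^\top x$. Strong convexity, (1), (5) and (6) give

$$\begin{gathered}\|x\|\le\ell,\qquad\langle g,x\rangle\ge e,\qquad\rho\le\|v\|=\|g\|\le\ell/\sqrt\kappa,\\ \|D\|\le\ell^2/2,\qquad\|G-G_*\|\le\ell,\qquad\|P-P_*\|\le\sqrt2\,\ell.\end{gathered}\tag{10}$$

Lemma 1 gives $\|\xi\|\le\eta^2/2$, so

$$0\le(\ell^+)^2\le\ell^2-2\kappa\eta\rho+\kappa\eta^2.\tag{11}$$

We regularize $P_*$ at the scale of the current error. For $u>0$, define

$$N_u=(P_*+2uI)^{-1},\qquad\Phi(\theta,u)=\tfrac12y^\top N_uy+50u^3.$$

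The potential is $\Phi(\theta)=\Phi(\theta,\ell(\theta))$, with $\Phi(\theta^*)=0$.

**Lemma 4.** *There is a universal constant $C_1$ such that, for every $\theta$ and $\eta>0$,*

$$0\le\Phi(\theta)\le(B+51\ell)\ell^2,\qquad\Phi(\theta^+)\le\Phi(\theta)-\tfrac12\eta e+C_1\kappa^3\eta^3.$$

*Proof.* The first claim follows from

$$\tfrac12y^\top N_\ell y\le x^\top G_*N_\ell G_*^\top x+D^\top N_\ell D\le B\ell^2+\ell^3/8.$$

*Changing the scale.* Since $\|N_uG_*^\top\|\le1$, we have $\|N_uy\|\le\ell+\ell^2/(4u)\le2u$ whenever $u\ge\ell/\sqrt2$. In this range,

$$\partial_u\Phi(\theta,u)=150u^2-\|N_uy\|^2\in[146u^2,150u^2].\tag{12}$$

Now fix $u^2=\ell^2-\kappa\eta\rho+\kappa\eta^2$ and $N=N_u$. By (11), $\ell^+\le u\le\bar\ell$ and $u^2\ge(\ell^2+\eta^2)/2$. Applying (12) at $\theta^+$ gives $\Phi(\theta^+)\le\Phi(\theta^+,u)$. Applying it at $\theta$ gives $\Phi(\theta,u)-\Phi(\theta)=\gamma(u^2-\ell^2)$ for some $\gamma\in[50\ell,75\bar\ell]$. Thus

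$$\Phi(\theta,u)-\Phi(\theta)\le-50\kappa\ell\eta\rho+75\kappa\bar\ell\eta^2.\tag{13}$$

*Changing the losses.* Expand the quadratic form and use $\ell,\eta\le\sqrt2u$:

$$\Phi(\theta^+,u)-\Phi(\theta,u)\le-\eta y^\top Nv+2u\|\xi\|+\frac{\|\xi-\eta v\|^2}{4u}\le-\eta y^\top Nv+3u\eta^2.\tag{14}$$

By (10), $P\preceq N^{-1}$. Hence $v^\top Nv\le\rho$ and $\|Nv\|^2\le\rho/(2u)$. The identity $g=Qv$ gives

$$g-G_*Nv=\big(Q(P_*-P)+2uQ+G-G_*\big)Nv.$$

The matrix in parentheses has norm at most $(4+\sqrt2)u$, and $\|D\|\le\ell u/\sqrt2$. Therefore

$$y^\top Nv\ge\langle g,x\rangle-7\ell u\|Nv\|\ge e-5\ell\sqrt{u\rho}\ge\tfrac34e-50\kappa u\rho,\tag{15}$$

where the last step uses $\ell^2=2\kappa e$ and the AM–GM inequality.

Combine (13)–(15). Since $(u-\ell)\rho\le\sqrt\kappa\,\eta\rho\le\eta\ell$,

$$\Phi(\theta^+)-\Phi(\theta)\le-\tfrac34\eta e+128\kappa\bar\ell\eta^2.$$

Finally, $128\kappa\bar\ell\eta\le e/4+(2\cdot128^2+128)\kappa^3\eta^2$. $\square$

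**Lemma 5.** *Let $\Gamma\ge0$. Suppose that for all $t\ge t_1\ge3$,*

$$0\le\Phi_t\le ae_t/6,\qquad\Phi_{t+1}\le\Phi_t-\frac{ae_t}{2t}+\frac\Gamma{t^3}.$$

*Then $\bar e_t\le8\Gamma/(at^2)+4\Phi_{t_1}t_1^3/(at^3)$ for $t\ge t_1$.*

*Proof.* We have $\Phi_{t+1}\le(1-3/t)\Phi_t+\Gamma/t^3$. Since $(t-2)(t+1)^2\le t^3$ and $1-3/t\le t^3/(t+1)^3$, induction gives $\Phi_t\le\Gamma/t^2+\Phi_{t_1}(t_1/t)^3$. Summing the second hypothesis over $t\le s<2t$ gives $a\bar e_t/4\le\Phi_t+\Gamma/t^2$. $\square$

**Proof of Theorem 2.** *(a)* By (11), $\ell_t^2\le R^2+2\kappa a^2/t_0\le4R^2$. Lemma 4 therefore gives $\Phi(\theta_t)\le206\kappa Re_t\le ae_t/6$, and also $\Phi(\theta_{t_0})\le52R^3$. Apply Lemma 5 with $t_1=t_0$ and $\Gamma=C_1\kappa^3a^3$. Both terms are at most a universal multiple of $\kappa^5R^2/t^2$.

*(b)* By (11), the iterates and their gradient matrices are bounded. Since $\mathcal L$ is bounded below, the proof of Lemma 2 gives $\theta_t\to\theta^*$. Now put $N=P_*^\dagger$ and

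$$\Phi^\circ=\tfrac12y^\top Ny+\ell^3/\kappa.$$

The implied constants below may depend on the problem.

The kernel of $P_*$ is spanned by $w$, so $v=\rho w+P_*Nv$. By (10),

$$g-G_*Nv=\rho d+(QP_*-G_*)Nv=\rho d+O(\ell^2).$$

Thus $y^\top Nv\ge e-\ell\rho-O(\ell^3)$. Also $\|Ny\|\le\ell+O(\ell^2)$. The change in the first term of $\Phi^\circ$ is therefore at most

$$-\eta e+\ell\eta\rho+\tfrac12\ell\eta^2+O\big(\eta(\ell+\eta)^3\big).$$

Let $u\ge0$ be the square root of the right side of (11). Then $u^3-\ell^3=\gamma(u^2-\ell^2)$ with $\ell\le\gamma\le\frac32\bar\ell$. So the change in the second term is at most $-2\ell\eta\rho+\frac32\bar\ell\eta^2$.

We have $2\bar\ell\eta\le e/4+10\kappa\eta^2$. For large $t$, the remainder $O((\ell+\eta)^3)$ is at most $e/4+\kappa\eta^2$. Hence, eventually,

$$\Phi^\circ_{t+1}\le\Phi^\circ_t-\tfrac12\eta_te_t+11\kappa\eta_t^3.$$

Moreover, $\Phi^\circ\le B\ell^2/2+O(\ell^3)\le ae/6$ eventually, because $a=8\kappa B>0$. Lemma 5 gives $\limsup t^2\bar e_t\le88\kappa a^2=5632\kappa^3B^2$. Undoing the normalization $\Lambda=1$ proves both parts. $\square$

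### B.3 LOWER BOUNDS

**Proof of Theorem 3.** We have $GW=(\nabla\mathcal L,\nabla\varphi,B\mathbf e_3,\dots,B\mathbf e_T)$, where the $\mathbf e_j$ are coordinate vectors. Its Frobenius Lipschitz constant is at most $2\sqrt{\mu^2+\beta^2}\le\Lambda$, and $G(0)W=\operatorname{diag}(0,B,\dots,B)$. This verifies the stated parameters.

*The aligned direction.* The vector $d$ is the first column of a polar factor of $GW$. On the plane $x_3=\dots=x_T=0$, that factor fixes $\mathbf e_3,\dots,\mathbf e_T$, so the run stays in the plane. The remaining $2\times2$ block of $GW$ has columns

$$g=(\mu p,\,2\mu q),\qquad h=\nabla\varphi=(\beta p,\,B+2\beta q_+).$$

Its determinant is $\mu p(B+2\beta q_-)$, which has the sign of $p$. Maximizing the inner product with this block over rotations and reflections gives

$$d=\nu^{-1}(g_1+\tau h_2,\;g_2-\tau h_1).$$

Here $\nu\ge\|h\|\ge B$ is the nuclear norm of the block, and $\tau=\operatorname{sign}p$, with either sign allowed at $p=0$. Putting $\Omega=\mu|p|+B+2\beta q_+$, we obtain

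$$d_1=\frac{\tau\Omega}\nu,\qquad\langle h,d\rangle=\frac{\langle g,h\rangle}\nu=\frac{2\mu(\varphi+\beta q_+^2)}\nu.\tag{16}$$

*(a)* Suppose that $\varphi>0$, and put $k=\beta q_+^2/\varphi\in[0,1]$. The function $\varphi-\beta p^2/2$ is convex. For every real $\eta$, this and (16) give

$$\varphi^+\ge\varphi-\eta\langle h,d\rangle+\frac\beta2\eta^2d_1^2\ge\varphi-\frac{2\mu^2(1+k)^2\varphi^2}{\beta\Omega^2}.\tag{17}$$

Let $S=\beta B^2/(8\mu^2)$. Using $(1+k)^2\le1+3k\le4$ and $\beta^2\ge2\mu^2$,

$$\frac{2\mu^2}\beta(1+k)^2(S+\varphi)\le B^2+\frac{2\mu^2}\beta Bq_++\mu^2p^2+8\mu^2q_+^2\le\Omega^2.$$

Thus $\varphi^+\ge\varphi-\varphi^2/(S+\varphi)>0$, which gives

$$\frac1{\varphi^+}\le\frac1\varphi+\frac1S.$$

By induction, $\varphi_t>0$ for all $t$ and $\liminf t\varphi_t\ge S$. Since $\varphi\le B\|\theta\|+\beta\|\theta\|^2$, we obtain $\liminf t\|\theta_t\|\ge S/B=\kappa B/(24\mu)$. The bound on $\bar e_t$ follows from $\mathcal L\ge\mu\|\theta\|^2/2$ and $\sum_{s=t}^{2t-1}s^{-2}\ge1/(2t)$.

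For the remaining parts, (16) and the first inequality in (17) give

$$\varphi^+\ge(1-4\mu\eta/B)\varphi\qquad(\eta\ge0).\tag{18}$$

*(b)* Strong convexity and $\mathcal L(\theta^+)\le\mathcal L(\theta)$ imply $\mu\eta^2/2\le\eta\rho$. Summing the Armijo condition gives

$$\sum_{s\ge t}\eta_s^2\le\frac{2\mathcal L(\theta_t)}{c_0\mu}.$$

Suppose that $\mathcal L(\theta_t)=o(1/t)$. By Cauchy–Schwarz, $\sum_{t\le s<2t}\eta_s\to0$, and hence $\sum_{s<t}\eta_s=o(\log t)$. Positivity of $\varphi_t$ and (18) give $\varphi_t\ge t^{-o(1)}$. This contradicts $\varphi_t=O(\|\theta_t\|)=o(t^{-1/2})$.

*(c)* Suppose that $\theta_t\to0$. The largest singular value of the block, $\nu$ and $\Omega$ all tend to $B$. The determinant formula gives $\sigma_{\min}=\mu|p|(1+o(1))$. By (16), $p_{t+1}=(1-\alpha\mu+o(1))p_t$. Since $0<\alpha\mu\le1/5$, both $|p_t|$ and $\eta_t$ are summable. Then (18) keeps $\varphi_t$ bounded away from zero, a contradiction.

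*Strongly convex tasks.* Put $m=\sqrt{1-\kappa^{-2}}$ and $\mathbf u=(1,\dots,1)/\sqrt{T-1}\in\mathbb R^{T-1}$. Take $w=(\kappa^{-1},m\mathbf u)$, and let the second column of $W$ be $(m,-\kappa^{-1}\mathbf u)$. Up to linear terms and positive factors, the tasks are $\mathcal L+\kappa m\varphi$ and $\mathcal L-\varphi/(\kappa m)$. Both are strongly convex, since $\varphi$ and $\mathcal L-(\mu/\beta)\varphi$ are convex and $1/(\kappa m)<\mu/\beta$. $\square$

## C METHODS WITH MOMENTUM

Suppose that a sample $\omega$ provides an unbiased estimate $G(\theta;\omega)$ with

$$\mathbb E\|G(\theta;\omega)-G(\theta)\|_F^2\le\sigma^2,\qquad\mathbb E\|G(\theta;\omega)-G(\theta';\omega)\|_F^2\le\bar\Lambda^2\|\theta-\theta'\|^2.$$

Draw one independent sample per step, set $M_{t_0}=G(\theta_{t_0};\omega_{t_0})$, and use the STORM update

$$M_t=G(\theta_t;\omega_t)+(1-1/t)\big(M_{t-1}-G(\theta_{t-1};\omega_t)\big).$$

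Run (3) with $\alpha=0$ and $M_t$ in place of $G(\theta_t)$, breaking ties measurably.

**Theorem 4.** *If the tasks are bounded below, then $\nabla\mathcal L(\theta_t)\to0$ almost surely. Let $\theta^*$ be regular and $a\ge a_*$. On the event that $\theta^*$ is a limit point, $\theta_t\to\theta^*$ almost surely, and $\bar\theta_t=t^{-1}\sum_{s=t}^{2t-1}\theta_s$ satisfies*

$$\|\bar\theta_t-\theta^*\|=O_{\mathbb P}(t^{-1/2}),\qquad|\mathcal L(\bar\theta_t)-\mathcal L(\theta^*)|=O_{\mathbb P}(1/t).$$

These orders are minimax optimal among all algorithms, since the setting includes estimation of a Gaussian mean.

*Proof.* Put $Y_t=M_t-G(\theta_t)$ and $\zeta_t(\theta)=G(\theta;\omega_t)-G(\theta)$. Then

$$tY_t=(t-1)Y_{t-1}+\zeta_t(\theta_t)+(t-1)\big(\zeta_t(\theta_t)-\zeta_t(\theta_{t-1})\big).$$

Since $(t-1)\|\theta_t-\theta_{t-1}\|=a$, the sequence $tY_t$ is a martingale whose increments have second moment at most $2\sigma^2+2\bar\Lambda^2a^2$. Hence $\mathbb E\delta_t^2=O(1/t)$ and $\mathbb E\varepsilon_t=O(t^{-3/2})$. Thus $\sum\varepsilon_t<\infty$ almost surely, and Lemma 2 gives both convergence claims.

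On the stated event, (9) holds with an almost surely finite $X$. Since $\mathbb E\sum_{s<t}sE_s=O(t^{3/2})$, Markov's inequality gives $U_t=O_{\mathbb P}(t^{-1/2})$ there. Finally, $\|\bar\theta_t-\theta^*\|\le2U_t/a$, and smoothness gives the loss bound. $\square$
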